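# A Short Proof of the Convergence Rates of Component Scores for Hybrid Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jiang et al. (2026) estimate component scores of hybrid data by combining principal component and canonical correlation criteria. For $N$ subjects and effective dimension $T$, they obtain the rate $\max\{N^{-1},T^{-1/2}\}$ for each subject. We derive this rate from one deterministic inequality, without first proving consistency. We assume a strong factor model with weakly dependent errors, a principal component weight bounded away from zero, and a bound on expected leverages. The same inequality gives their rate for block-wise missing data under additional moment and non-degeneracy conditions. We verify those conditions for correctly specified, well-conditioned least squares imputation from informative sources, with independent subjects and data missing completely at random. Our conditions are stated in full, but we could not compare them with those in the original supplement.

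*Key words and phrases:* Block-wise imputation, component scores, convergence rate, factor model, Gram matrix, hybrid data.

## 1. Introduction

Medical studies often record both functions and long vectors for each subject. A few component scores can summarize such hybrid data and serve as regressors, so their accuracy matters.

Hwang et al. (2013) combined multi-source principal component analysis (MPCA) and multi-set canonical correlation analysis (MCCA) in one criterion, and Choi et al. (2017) gave a functional version. For block-wise missing data, Zhang et al. (2020) studied factor-based imputation, and Xue and Qu (2021) introduced multiple block-wise imputation. Jiang et al. (2026) brought these lines together for hybrid data. Their Theorem 1 gives the rate $\max\{N^{-1},T^{-1/2}\}$ for each score vector, and their Theorem 2 adds the cost of imputation.

For ordinary principal components, this rate goes back to Bai (2003). His proof starts from the mean-square consistency theorem of Bai and Ng (2002). It then splits the estimator into its target and its error inside each of four remainder terms. Bai and Ng (2020) gave the simplest treatment known to us. It still passes through mean-square consistency and a second round of bounds, and its Assumption A3 postulates the order of a product of two error matrices with the factors. Both treatments also yield limit distributions, which we do not consider. Zhang et al. (2026) recently obtained finite-sample bounds under functional dependence conditions.

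In this paper we observe that the rate needs no second round. The squared length of an estimated score is controlled by the corresponding diagonal entry of the Gram matrix. The error for subject $i$ is therefore controlled by a weighted absolute sum of row $i$ of the error in that matrix, and second moments suffice to bound this sum.

The ingredients are known. The eigenvector identity and rotation matrix are those used by Bai (2003). The diagonal bound is the matrix form of the usual bound on eigenfunctions in Mercer's expansion. Fan et al. (2018) used absolute row sums for entrywise perturbation of incoherent eigenvectors. The standard inequality $(K^2)_{ii}\le\|K\|K_{ii}$, which handles the MCCA term, appears for example in Bhattacharjee et al. (2026). Our contribution is to combine them into a one-step proof. It needs no limit of the sample eigenvalues, no separation among the leading eigenvalues, and no condition on the dependence between factors and errors.

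One limitation should be stated at the outset. Jiang et al. place their assumptions A1–A6, rotation matrices, imputation details and proofs in a supplement that we could not consult. We prove their rates for their estimator under the conditions given here, and do not claim that A1–A6 imply these conditions. For complete data, we use consequences of the assumptions of Bai (2003), a positive MPCA weight and a leverage bound. Examples show that neither of the last two can simply be omitted.

Section 2 describes the estimator and Section 3 the imputation. Section 4 states the results, and Section 5 concludes. Technical conditions and all proofs are in the Supplementary Material included below.

## 2. Component Model for Hybrid Data

There are $P$ functional sources, $Q$ vector sources of dimensions $T_1,\dots,T_Q$, and $M$ components. Put $T=P+\sum_jT_j+(P+Q)M$. We let $N,T\to\infty$ with $P,Q,M$ fixed.

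We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the positive semidefinite order, and $|Y|_q=(\mathbb E|Y|^q)^{1/q}$. The positive constants $c,C$ may change between occurrences. They do not depend on $N$, $T$ or any index.

### 2.1 The Estimator

Let $\zeta^{(j)}$ contain the univariate principal component scores of functional source $j$, and let $L_j\succeq0$ be its roughness penalty matrix. Let $Z^{(j)}$ be the data matrix of vector source $j$. For $\lambda,\rho\ge0$, equation (2.4) of Jiang et al. (2026) uses

$$
S=\sum_{j=1}^P\zeta^{(j)}D_f^{(j)}\zeta^{(j)\prime}+\sum_{j=1}^QZ^{(j)}D_h^{(j)}Z^{(j)\prime},
$$

where

$$
\begin{aligned}
D_f^{(j)}&=\alpha(I+\lambda L_j/M)^{-1}+(1-\alpha)(\zeta^{(j)\prime}\zeta^{(j)}/N+\rho L_j/M)^{-1},\\
D_h^{(j)}&=\alpha I+(1-\alpha)(Z^{(j)\prime}Z^{(j)}/N)^{-1}.
\end{aligned}
$$

Singular matrices are inverted in the Moore–Penrose sense. We assume $c\le\alpha\le1$. The estimator $\tilde F=(\tilde F_1,\dots,\tilde F_N)'$ consists of $M$ leading orthonormal eigenvectors of $S$, multiplied by $\sqrt N$.

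### 2.2 The Gram Matrix

Put $A_j=(I+\lambda L_j/M)^{-1/2}$ and form the $N\times d$ matrix

$$
X=(\zeta^{(1)}A_1,\dots,\zeta^{(P)}A_P,Z^{(1)},\dots,Z^{(Q)}).\tag{2.1}
$$

Then $S=\alpha XX'+(1-\alpha)N\sum_{j=1}^{P+Q}\Pi_j$. Each $\Pi_j$ has the form $Y(Y'Y+L)^{-1}Y'$, where $Y$ is the matrix of one source and $L\succeq0$. This is a principal submatrix of the orthogonal projection onto the column space of $(Y',L^{1/2})'$, so $0\preceq\Pi_j\preceq I$. With $K=(1-\alpha)N(\alpha T)^{-1}\sum_j\Pi_j$, we obtain

$$
G:=\frac{S}{\alpha T}=\frac{XX'}{T}+K,\qquad 0\preceq K\preceq\frac{CN}{T}I.\tag{2.2}
$$

The rows of $X$ follow the component model

$$
x_l=\Lambda F_l+e_l,\qquad l=1,\dots,N,\tag{2.3}
$$

where the $d\times M$ loading matrix $\Lambda$ may be random. Write $F=(F_1,\dots,F_N)'$ and $\Sigma=\Lambda'\Lambda/T$. Let $V$ be the diagonal matrix of the $M$ largest eigenvalues of $G/N$, and define

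$$
H=\Sigma\,(F'\tilde F/N)\,V^{-1}.\tag{2.4}
$$

The proof of Theorem 1 uses only (2.2)–(2.4). It therefore also applies when the model is imposed on the fully weighted data. In that case $X$ has blocks $\zeta^{(j)}(D_f^{(j)}/\alpha)^{1/2}$ and $Z^{(j)}(D_h^{(j)}/\alpha)^{1/2}$, and $K=0$.

## 3. Component Score Imputation

We condition on the missing patterns. Let $\mathcal C$ be the set of the $N_{(1)}$ complete subjects. Subject $k$ has $T^{(mis,k)}$ missing coordinates. The maximum $T^{(mis)}_{\max}$ and mean $\bar T$ of these numbers satisfy

$$
\bar T\le\frac{N-N_{(1)}}{N}\,T^{(mis)}_{\max}.\tag{3.1}
$$

Applying Section 2 to the imputed data gives $\hat X,\hat K,\hat G,\hat F$ and $\hat H$. We write $\hat X=X^\circ+\Delta$, where the *reference matrix* $X^\circ$ agrees with the data at every observed entry. Its other entries are the values that the imputation aims at, such as conditional means.

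In *least squares imputation*, subject $k$ uses a set $J$ of coordinates from its observed sources. A missing entry is replaced by

$$
\hat x_{kj}=\sum_{l\in\mathcal I}a_lx_{lj},\qquad a=X_{\mathcal IJ}(X_{\mathcal IJ}'X_{\mathcal IJ})^{-1}x_{kJ}.\tag{3.2}
$$

Here $\mathcal I\supseteq\mathcal C$ is a set of subjects for whom $j$ and $J$ are observed, and both $\mathcal I$ and $J$ are determined by the patterns. Each $A_j$ is invertible and acts within one source, so imputing whole sources before or after the transformation (2.1) gives the same result.

Taking $\mathcal I=\mathcal C$ and all observed coordinates gives linear conditional mean imputation. The method of Xue and Qu (2021) uses several pairs $(\mathcal I,J)$. We allow any non-random convex combination of the resulting imputed rows.

## 4. Theoretical Properties

Conditions C1–C6 are listed in Section S1. C1 requires $M$ strong factors, C2 and C3 require weakly dependent errors, and C4 bounds the expected leverages.

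**Theorem 1.** *Suppose that $c\le\alpha\le1$ and that model (2.3) satisfies C1–C4. Then, for each $i$,*

$$
\tilde F_i-H'F_i=O_p\left(\max\left\{\frac1N,\frac1{\sqrt T}\right\}\right).
$$

*Moreover, $H'(F'F/N)H\to I$ in probability.*

This is the rate in Theorem 1 of Jiang et al. (2026), with no restriction on the relative growth of $N$ and $T$. Under their normalization $F'F/N=I$, the matrix $H$ is asymptotically orthogonal.

For missing data, C5 bounds the imputation errors in $L^4$ by a bounded sequence $\epsilon$, and imposes moment and leverage bounds. C6 requires either that the average imputation error vanish or that the complete subjects carry all the factors.

**Theorem 2.** *Suppose that $c\le\alpha\le1$, that $X^\circ$ satisfies (2.3) and C1–C3, and that C5 and C6 hold. Then, for each $k$,*

$$
\hat F_k-\hat H'F_k=O_p\left(\frac1N+\frac1{\sqrt T}+\epsilon\,\frac{T^{(mis,k)}+\bar T}{T}\right).\tag{4.1}
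$$

*In particular, if $\epsilon\le C\sqrt{T/N}$, then*

$$
\hat F_k-\hat H'F_k=O_p\left(\max\left\{\frac1N,\frac1{\sqrt T},\frac{T^{(mis,k)}}{\sqrt{NT}},\frac{N-N_{(1)}}N\frac{T^{(mis)}_{\max}}{\sqrt{NT}}\right\}\right).\tag{4.2}
$$

The third term in (4.2) vanishes for $k\in\mathcal C$. Thus (4.2) contains both rates in Theorem 2 of Jiang et al. (2026). The next result derives the hypotheses, including the size of $\epsilon$, for least squares imputation.

**Proposition 1.** *Let $c\le\alpha\le1$, and let the full data (2.1) satisfy (2.3) and C1 with non-random $\Lambda$ and $d\le CT$. Assume the following.*

*(i) Given the missing patterns, the pairs $(F_l,e_l)$ are independent and identically distributed, with $\mathbb E\|F_l\|^4\le C$, $|x_{lj}|_4\le C$ and $\mathbb Ee_le_l'\preceq CI$.*

*(ii) For every regression used, $\mathbb E(x_{lj}\mid x_{lJ})=b_j'x_{lJ}$ for some vector $b_j$, and the residual $r_{lj}$ satisfies $\mathbb E(r_{lj}^4\mid x_{lJ})\le C$. The rows of $\Lambda$ indexed by $J$ satisfy $\Lambda_J'\Lambda_J\succeq cTI$.*

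*(iii) $N_{(1)}\ge cN$, and the event $\Omega=\{\sum_{l\in\mathcal C}x_lx_l'\succeq cNI\}$ has probability tending to one.*

*Then least squares imputation satisfies the hypotheses of Theorem 2 with $\epsilon=C\sqrt{d/N}$, and (4.2) holds.*

Assumption (i) describes data missing completely at random, with a non-random basis and a fixed $\lambda$. Assumption (iii) makes the regressions well conditioned and forces $d\le N_{(1)}$.

## 5. Conclusions

Bounding the estimated scores by the diagonal of the Gram matrix reduces their convergence rate to second moments of the errors in its entries. The noise, the MCCA term and the imputation error all enter the same row sum.

The argument does not give limit distributions, and it treats $M$ as fixed and known. For penalized imputation or informative missingness, the hypotheses of Theorem 2 would have to be checked separately.

## Supplementary Material

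### S1. Technical Conditions

**C1.** $\mathbb E\|F_l\|^2\le C$ and $\|\Sigma\|\le C$. With probability tending to one, $F'F/N\succeq cI$ and $\Sigma\succeq cI$.

**C2.** $\mathbb E\|\Lambda'e_l\|^2\le CT$.

**C3.** $|e_i'e_l/T|_2\le\gamma_{il}+C/\sqrt T$ for numbers $\gamma_{il}\ge0$ with $\sum_l\gamma_{il}\le C$.

**C4.** $\mathbb EK_{ll}\le C$.

**C5.** $d\le CT$ and $|x^\circ_{lj}|_4\le C$. There are numbers $\epsilon\le C$ and events $\Omega$ with probability tending to one such that $|\Delta_{lj}1_\Omega|_4\le\epsilon$ and $\mathbb E(\hat K_{ll}1_\Omega)\le C$.

**C6.** Either $\epsilon\bar T/T\to0$, or $N^{-1}\sum_{l\in\mathcal C}F_lF_l'\succeq cI$ with probability tending to one.

When $d\asymp T$, C1–C3 follow from Assumptions A, B, C and E of Bai (2003), whose time points are our subjects. His assumptions on factors and loadings give C1. Bounded non-random loadings and $\sum_{j,j'}|\mathbb Ee_{lj}e_{lj'}|\le CT$ give C2. For C3, take $\gamma_{il}=|\mathbb Ee_i'e_l|/T$ and use $\operatorname{Var}(e_i'e_l)\le CT$.

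C4 is automatic if $K=0$ or $N\le CT$. It also holds when $d\le CT$ and the $K_{ll}$ are identically distributed, as for exchangeable subjects, because $\operatorname{tr}K\le CNd/T$.

### S2. Proof of Theorem 1

**Lemma 1.** *Let $G\succeq0$, define $\tilde F,V,H$ from $G$ as in Section 2, and put $R=G-F\Sigma F'$. If the smallest diagonal entry $v$ of $V$ is positive, then*

$$
\|\tilde F_i-H'F_i\|\le\frac{1}{v^{3/2}N}\sum_{l=1}^N|R_{il}|\,G_{ll}^{1/2}.
$$

*Proof.* The equation $G\tilde F=N\tilde FV$ can be written as

$$
\tilde F-FH=N^{-1}R\tilde FV^{-1}.\tag{S.1}
$$

The spectral decomposition of $G$ gives $\tilde FV\tilde F'\preceq G$. Comparing diagonal entries yields $v\|\tilde F_l\|^2\le G_{ll}$. Insert this bound in row $i$ of (S.1). ∎

If $\mathbb EG_{ll}\le C$ for all $l$, the Cauchy–Schwarz and Markov inequalities give, for arbitrary random variables $Y_l$,

$$
\frac1N\sum_l|Y_l|\,G_{ll}^{1/2}=O_p\Big(\frac1N\sum_l|Y_l|_2\Big).\tag{S.2}
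$$

*Proof of Theorem 1.* Put $u_l=\Lambda'e_l/T$ and $w_{il}=e_i'e_l/T+K_{il}$, so that

$$
R_{il}=F_i'u_l+u_i'F_l+w_{il}.\tag{S.3}
$$

By C2, $\mathbb E\|u_l\|^2\le C/T$. By (2.2), $K^2\preceq C(N/T)K$, so C4 gives $N^{-1}\sum_l\mathbb EK_{il}^2\le C/T$. Together with C3, this yields

$$
\frac1N\sum_l|w_{il}|_2\le\frac CN+\frac C{\sqrt T},\qquad
\frac1N\sum_l|w_{il}|_2^2\le\frac CN+\frac CT.\tag{S.4}
$$

Each of the three matrices in (S.3) therefore has Frobenius norm $o_p(N)$. By Weyl's inequality and C1,

$$
v\ge\lambda_{\min}(\Sigma)\lambda_{\min}(F'F/N)-\|R\|/N\ge c^2-o_p(1).\tag{S.5}
$$

Also, $G_{ll}\le2\|\Sigma\|\|F_l\|^2+2\|e_l\|^2/T+K_{ll}$ has bounded expectation. Apply Lemma 1, and then (S.2) with $Y_l$ equal to $\|u_l\|$, $\|F_l\|$ and $w_{il}$ in turn:

$$
\|\tilde F_i-H'F_i\|\le\|F_i\|\,O_p(T^{-1/2})+\|u_i\|\,O_p(1)+O_p(N^{-1}+T^{-1/2}).
$$

Since $\|F_i\|=O_p(1)$ and $\|u_i\|=O_p(T^{-1/2})$, the rate follows.

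Finally, (S.1) gives $\|\tilde F-FH\|/\sqrt N\le\|R\|/(Nv)=o_p(1)$. As $\tilde F'\tilde F/N=I$, this proves the last assertion. ∎

### S3. Proof of Theorem 2

Set $\Delta=0$ and $\hat K=0$ outside $\Omega$. This changes the estimator with probability tending to zero. Write $\hat G-F\Sigma F'=R+B$, where

$$
R=X^\circ X^{\circ\prime}/T+\hat K-F\Sigma F',\qquad B_{kl}=(\Delta_k'\hat x_l+x_k^{\circ\prime}\Delta_l)/T.
$$

The pair $(X^\circ,\hat K)$ satisfies C1–C4. Hence $R$ satisfies (S.3) and (S.4), and $\|R\|=o_p(N)$.

Put $t_k=T^{(mis,k)}/T\le C$. The vector $\Delta_k$ is supported on $T^{(mis,k)}$ coordinates, so C5 and Hölder's inequality give $|B_{kl}|_2\le C\epsilon(t_k+t_l)\le C$. Therefore

$$
\frac1N\sum_l|B_{kl}|_2\le C\epsilon\Big(t_k+\frac{\bar T}T\Big),\qquad
\frac{\mathbb E\|B\|_F^2}{N^2}\le C\epsilon\frac{\bar T}T.\tag{S.6}
$$

Let $\hat v$ be the $M$th largest eigenvalue of $\hat G/N$. Under the first alternative in C6, $\|R+B\|=o_p(N)$, so (S.5) applies to $\hat v$. Under the second, apply Weyl's inequality to the submatrix indexed by $\mathcal C$, on which $B=0$, and use eigenvalue interlacing. In both cases $\hat v\ge c^2-o_p(1)$.

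C5 gives $\mathbb E\hat G_{ll}\le C$, so Lemma 1 and (S.2) apply to $\hat G$. The matrix $R$ contributes $O_p(N^{-1}+T^{-1/2})$ as before, and the contribution of $B$ is given by the first bound in (S.6). This proves (4.1), and (3.1) then gives (4.2). ∎

### S4. Proof of Proposition 1

Fill each missing entry of $X^\circ$ with the conditional mean in (ii). If several regressions are combined, use the same combination of conditional means. The moment bounds below pass to convex combinations by Minkowski's inequality, so we consider one regression set $J$ for each subject.

**Step 1. The reference matrix.** Let $m$ be the set of missing coordinates of subject $k$. Its reference error is $e_k^\circ=e_k-r_k$, where $r_k$ contains the residuals on $m$ and is zero elsewhere. The matrix $\Theta=\Lambda_m(\Lambda_J'\Lambda_J)^{-1}\Lambda_J'$ has bounded norm, and

$$
x_{km}-\Theta x_{kJ}=e_{km}-\Theta e_{kJ}.
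$$

Conditional means minimize mean squared error. Hence, for every vector $z$,

$$
\mathbb E(z'r_{km})^2\le\mathbb E\{z'(e_{km}-\Theta e_{kJ})\}^2\le C\|z\|^2.
$$

Thus $\Psi_k=\mathbb Ee_k^\circ e_k^{\circ\prime}\preceq CI$, which gives C2. For $k\ne l$, independence gives $\mathbb E(e_k^{\circ\prime}e_l^\circ)^2=\operatorname{tr}(\Psi_k\Psi_l)\le CT$. Jensen's inequality gives $|x^\circ_{kj}|_4\le C$, so $\mathbb E\|e_k^\circ\|^4=\mathbb E\|x_k^\circ-\Lambda F_k\|^4\le CT^2$. Hence C3 holds with $\gamma_{kl}=C1_{\{k=l\}}$.

**Step 2. The imputation error.** In (3.2), $X_{\mathcal IJ}'a=x_{kJ}$, so $\Delta_{kj}=\sum_{l\in\mathcal I}a_lr_{lj}$. The event $\{X_{\mathcal IJ}'X_{\mathcal IJ}\succeq cNI\}$ contains $\Omega$ and depends only on the regressors. On this event, $\|a\|^2\le\|x_{kJ}\|^2/(cN)$.

Given all the regressors, the $r_{lj}$ are independent and centred, with bounded fourth moments. The conditional fourth moment of $\Delta_{kj}$ is thus at most $C\|a\|^4$, and

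$$
\mathbb E(\Delta_{kj}^41_\Omega)\le C\,\mathbb E\|x_{kJ}\|^4/N^2\le Cd^2/N^2.
$$

We may therefore take $\epsilon=C\sqrt{d/N}$. This is bounded because (iii) forces $d\le N$, and it is at most $C\sqrt{T/N}$.

**Step 3. Leverages and complete subjects.** On $\Omega$, the block $\hat X^{(j)}$ of source $j$ satisfies $\hat X^{(j)\prime}\hat X^{(j)}\succeq cNI$. Dropping the roughness penalty gives

$$
\hat\Pi_j\preceq\hat X^{(j)}(\hat X^{(j)\prime}\hat X^{(j)})^{-1}\hat X^{(j)\prime}\preceq\hat X^{(j)}\hat X^{(j)\prime}/(cN).
$$

Hence $\mathbb E(\hat K_{ll}1_\Omega)\le C\,\mathbb E(\|\hat x_l\|^21_\Omega)/T\le C$, which completes C5.

By Chebyshev's inequality, the averages of $F_lF_l'$ over $\mathcal C$ and over all subjects differ by $o_p(1)$. Together with C1 and $N_{(1)}\ge cN$, this gives the second alternative in C6. ∎

### S5. The Two Additional Restrictions in Theorem 1

In both examples $M=P=Q=1$. The functional source consists of constant functions on $[0,1]$, so it has one score vector $z$ and $L_1=0$.

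*The weight $\alpha$ cannot be zero.* Let every loading equal one, and let all factors and errors be independent standard normal variables. Then C1–C3 hold. If $T_1\ge N$, the vector source has rank $N$ almost surely, so its projection is $I$. For $\alpha=0$, the estimator is therefore proportional to the single noisy score $z$ and is inconsistent.

*C4 cannot be omitted.* Take $\alpha=1/2$ and $F=(1,\dots,1)'$. Let every column of $Z^{(1)}$ equal $F$. Put $f=F/\sqrt N$ and $z=f+(1,0,\dots,0)'$. Then C1–C3 hold, $\|z\|^2\to2$, and

$$
\frac GN=\frac{T_1+1}{T}ff'+\frac1T\Big(\frac1N+\frac1{\|z\|^2}\Big)zz'.
$$

This matrix has positive entries and is within $O(1/T)$ of $ff'$ in norm. We may thus take $\tilde F$ positive, with $v\to1$ and $z'\tilde F\ge f'\tilde F=(1+o(1))\sqrt N$. Subtracting the first two rows of the eigenvector equation gives $\tilde F_1-\tilde F_2\ge c\sqrt N/T$. Since $F_1=F_2$, no choice of $H$ gives the rate of Theorem 1 for both subjects when $N/T\to\infty$.
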